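\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\begin{document}

\title{Joint PMF Identifiability From an Arbitrary Collection of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A joint probability mass function (PMF) of low rank can be recovered from its three-dimensional marginals. Kargas, Sidiropoulos and Fu proved this by stacking marginals into one tensor, which requires every triple across three groups of variables. What happens when the available triples have no such pattern? Does their arrangement matter, or only how well they cover the variables? This paper determines the largest generically identifiable rank for \emph{every} collection of triples, up to a relative error $O(1/I)$, where $I$ is the alphabet size. The answer is $\rho(I-1)^2$, where $\rho$ is the largest number such that every set of $s$ variables meets at least $\rho s$ observed triples. The error is uniform in the collection and in the number of variables, and the formula is correct within an absolute constant factor for every alphabet, including the binary one. In particular, if each variable lies in $\delta$ observed triples, the threshold is about $\delta(I-1)^2/3$, however the triples are placed. No connectivity, randomness or dense block is needed. We also give bounds for marginals of higher dimension and for unequal alphabets.
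\end{abstract}

\section{Introduction}

Many inference tasks, such as predicting a missing rating or a class label, become routine once the joint PMF of the variables is known. That PMF is far too large to estimate by counting, whereas the PMF of three variables is small. Kargas, Sidiropoulos and Fu~\cite{KSF} connected the two. They showed that a generic rank-$F$ PMF of $N$ variables with $I$ values each is determined by its three-dimensional marginals if
\begin{equation}\label{eq:ksf}
F\le \frac{(\lfloor N/3\rfloor I+1)^2}{16}.
\end{equation}
Their proof splits the variables into three groups, stacks all marginals with one variable in each group into a three-way tensor, and applies a uniqueness theorem for the Canonical Polyadic Decomposition (CPD)~\cite{CO}.

Such a complete block of marginals is often unavailable. Only some triples of movies have enough common raters, and a split questionnaire puts only some triples of questions to the same respondent. One may also discard most triples to save computation~\cite{FUB1}. If no two observed triples share a pair of variables, nothing can be stacked. The argument is then left with single triples, which cannot identify a rank above $I^3/(3I-2)$, no matter how many triples are observed.

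The closest work on this problem is by Flores, Usevich and Brie~\cite{FUB2}. They give a Jacobian algorithm that certifies, for a given collection of triples, that there are finitely many solutions, and they apply it to random and balanced collections. For uniqueness they improve the bounds of~\cite{KSF} by means of a sharper CPD theorem~\cite{BCO}, again for a complete block (a \emph{Cartesian coupling}). Other results concern different observations: the full table~\cite{AMR}, all moments of a given type~\cite{AKS}, or individual tensor entries~\cite{CMNT,HT}, the last for random entries and constant rank. For matrix entries, high connectivity gives sufficient conditions~\cite{GJJV}. We know of no earlier guarantee for an arbitrary collection of marginals that grows with the number of triples per variable.

This paper gives such a guarantee, together with a converse. To first order, a single number that measures how well the triples cover the variables decides identifiability.

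\smallskip
\noindent{\bf Contributions} Write $m=I-1$, and let $\rho$ be the largest number such that every set of $s$ variables meets at least $\rho s$ observed triples.

\noindent$\bullet$ For every collection of triples, we prove generic uniqueness when $F\le \rho m^3/(m+2)-3m$, and non-uniqueness when $F>\rho(m^2+3m)+1$. The threshold is therefore $\rho m^2(1+O(1/m))$, and it is $\Theta(\rho m^2)$ for all $m\ge1$.

\noindent$\bullet$ If no pair of variables lies in more than $c$ observed triples, we prove uniqueness when $F\le\rho m^2-cm+1$. This covers sparse random collections. When all triples are observed, the leading term is $N^2m^2/6$, against $N^2I^2/144$ in~\eqref{eq:ksf}.

\noindent$\bullet$ We extend the analysis to marginals of any dimensions and to unequal alphabets.

\smallskip
The proofs build on three known ideas. The first is that a second decomposition forces certain Hessians to have a common kernel~\cite{CC,CO}. The second is the stationarity argument of {\AA}dlandsvik~\cite{Ad} and Nenashev~\cite{Ne}, developed by Taveira Blomenhofer and Casarotti~\cite{BC}. The third is to count along a random ordering of the vertices, as Vill\'anyi does in graph rigidity~\cite{Vi}. In its usual form, stationarity loses as much rank as one latent state has parameters, here $Nm+1$, which leaves nothing for a sparse collection. Our main new step is to apply it to a few coordinates at a time and to use the outcome on the lowest-degree part of a polynomial (Proposition~\ref{prop:count}). The loss then no longer depends on $N$.

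\subsection{Notation}
We write $[N]=\{1,\ldots,N\}$ and refer to the variable $X_n$ by its index $n$. For a finite set $L$ and $S\subseteq L$, we regard $\C^S$ as a coordinate subspace of $\C^L$. The \emph{support} of a subspace is the set of coordinates that do not vanish identically on it. For $x\in\C^L$ and $e\subseteq L$, put $x^e=\prod_{u\in e}x(u)$. The symbols $\partial_u$ and $\partial_w$ denote derivatives along a coordinate $u$ and a vector $w$. A graph is \emph{$j$-degenerate} if every nonempty set of its edges has a vertex of degree between $1$ and $j$.

\section{Problem Statement}

Let $X_n$ take $I_n\ge2$ values. We consider the naive Bayes model of rank $F$,
\begin{equation}\label{eq:model}
{\sf Pr}(i_1,\ldots,i_N)=\sum_{f=1}^F\lambda_f\prod_{n=1}^N\mathbf{A}_n(i_n,f),
\end{equation}
where $\bm\lambda$ and the columns of each $\mathbf{A}_n$ are probability vectors. A \emph{design} is a family $\cT$ of subsets of $[N]$ whose union is $[N]$. We are given the exact marginal PMF of each member of $\cT$.

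\begin{Def}
Draw the parameters of~\eqref{eq:model} from an absolutely continuous distribution on the product of simplices. Rank $F$ is \emph{almost surely (a.s.) identifiable} from $\cT$ if, with probability one, all parameters with $F$ latent states and the same marginals on $\cT$ agree up to a permutation of the states. The largest such $F$ is denoted by $F^\star(\cT)$.
\end{Def}

Identifying the parameters identifies the joint PMF. For a design of triples, our bounds use the following quantities.

\begin{Def}
Let $\tau(\cS)$ be the number of triples of $\cT$ that meet $\cS\subseteq[N]$. The \emph{density} of $\cT$ is
\[
\rho=\min_{\emptyset\ne\cS\subseteq[N]}\frac{\tau(\cS)}{|\cS|}.
\]
The \emph{minimum degree} is $\delta=\min_n\tau(\{n\})$. The \emph{codegree} $c$ is the largest number of triples containing a given pair.
\end{Def}

A triple has three members, so
\begin{equation}\label{eq:rho}
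\delta/3\le\rho\le\min(\delta,|\cT|/N).
\end{equation}
If every variable lies in exactly $\delta$ triples, we call $\cT$ \emph{regular}, and then $\rho=\delta/3$.

\section{Preliminaries}

\subsection{Marginals as Moments}
As in~\cite{FUB2}, we drop the last value of each variable. The remaining pairs $(n,i)$, $1\le i<I_n$, are the \emph{letters} of variable $n$. Let $L$ be the set of all letters and $M=|L|$. A \emph{face} is a set of letters of distinct variables that all lie in one member of $\cT$. Let $\Delta$ be the set of faces, including the empty one. A face with three letters is a \emph{triangle}.

State $f$ is described by the point $p_f$ with coordinates $p_f(n,i)=\mathbf{A}_n(i,f)$, $(n,i)\in L$. The probability that $X_n=i$ for all $(n,i)\in e$ is $\sum_f\lambda_fp_f^e$. By inclusion--exclusion, knowing the marginals on $\cT$ is the same as knowing
\begin{equation}\label{eq:Phi}
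\Phi(\bm\lambda,p_1,\ldots,p_F)=\Big(\sum_{f=1}^F\lambda_fp_f^e\Big)_{e\in\Delta}.
\end{equation}
We regard $\Phi$ as a polynomial map on $\C^{F(M+1)}$. Its coordinate $e=\emptyset$ records $\sum_f\lambda_f$.

Let $\cP$ be the span of the monomials $x^e$, $e\in\Delta$. Subsets of faces are faces, so $\cP$ is invariant under affine substitutions in any one coordinate. It is also invariant under permutations of the letters of one variable.

\subsection{Generic Points}
A tuple of points of $\C^L$ is \emph{generic} if all its coordinates are algebraically independent over $\mathbb{Q}$. We use three standard facts.

\noindent(G1) A field automorphism of $\C$ carries any generic tuple to any other of the same length. The subspaces that we build from a generic tuple therefore have dimensions and supports that depend only on its length.

\noindent(G2) The matrix of $s$ distinct monomials evaluated on a generic $\ell$-tuple has rank $\min(s,\ell)$.

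\noindent(G3) Let $(p,Q)$ be generic, where $p$ is a point and $Q$ a tuple. A matrix of polynomials in $x$ with coefficients in $\mathbb{Q}(Q)$ has its maximal rank at $x=p$. Hence each vector in its kernel at $p$ extends to a holomorphic kernel vector near $p$.

We also need the classical trisecant lemma.

\begin{Lemma}\label{lem:tri}\cite[Prop.~2.6]{CC}
Let $Y$ be an irreducible complex projective variety that lies in no hyperplane and has codimension at least $F$. Then the span of $F$ general points of $Y$ contains no other point of $Y$.
\end{Lemma}

\section{Joint PMF Identifiability Analysis}

We begin with triples and equal alphabets.

\begin{Theorem}\label{thm:main}
Let $I_1=\cdots=I_N=m+1\ge2$, and let $\cT$ be any design of triples, with density $\rho$ and codegree $c$. Rank $F$ is a.s. identifiable from $\cT$ if
\begin{equation}\label{eq:a}
F\le\frac{\rho m^3}{m+2}-3m,
\end{equation}
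and also if
\begin{equation}\label{eq:b}
F\le\rho m^2-cm+1.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

The design need not be connected, because distinct weights $\lambda_f$ align the latent states across components. The next result shows that no arrangement of the triples does much better than Theorem~\ref{thm:main} guarantees.

\begin{Theorem}\label{thm:conv}
In the setting of Theorem~\ref{thm:main}, suppose that
\[
F>\rho(m^2+3m)+1.
\]
Then, almost surely, a continuum of parameters has the given marginals. If $N\ge8$, these parameters yield a continuum of distinct joint PMFs.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:conv}.
\end{IEEEproof}

\begin{Cor}\label{cor:all}
For every design of triples and every $m\ge1$,
\[
\left|\frac{F^\star(\cT)}{\rho m^2}-1\right|\le\frac{14}{m}
\quad\text{and}\quad
\frac1{10}\le\frac{F^\star(\cT)}{\rho m^2}\le7.
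\]
In particular, $F^\star(\cT)=\Theta(\delta I^2)$ with absolute constants.
\end{Cor}
\begin{IEEEproof}
The first estimate and the upper bound $7$ follow from Theorems~\ref{thm:main} and~\ref{thm:conv}, using $\rho\ge1/3$ and $m^3/(m+2)\ge m^2-2m$. If $\rho m^2>10(m+1)$, the right side of~\eqref{eq:a} is at least $\rho m^2/10+1$. Otherwise it suffices to show $F^\star\ge m+1$. At that rank, Kruskal's theorem~\cite{Kr} identifies each triple separately, since its three factor matrices are a.s. invertible, and the distinct weights align the states. The last claim follows from~\eqref{eq:rho}.
\end{IEEEproof}

\begin{Cor}\label{cor:random}
Observe each triple independently with probability $\pi$, and put $\bar\delta=\pi\binom{N-1}{2}$. If $\bar\delta/\log N\to\infty$, then, with probability tending to one and uniformly in $m$,
\[
(1-o(1))\frac{\bar\delta m^2}{3}\le F^\star(\cT)\le(1+o(1))\frac{\bar\delta(m^2+3m)}{3}.
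\]
\end{Cor}
\begin{IEEEproof}
By Chernoff and union bounds, all degrees are $(1+o(1))\bar\delta$ and $c=O(\bar\delta/N+\log N)=o(\bar\delta)$. Then $\rho=(1+o(1))\bar\delta/3$ by~\eqref{eq:rho}. Apply~\eqref{eq:b} and Theorem~\ref{thm:conv}.
\end{IEEEproof}

Table~\ref{tab:bounds} evaluates the bounds for regular designs. None of its entries depends on $N$. For binary variables, a regular design with $c=1$ identifies every rank up to $\delta/3$, although a single triple identifies only rank $2$. When all triples are observed, $\rho=(N-1)(N-2)/6$ and $c=N-2$. For $I=3$ and $N=80$, condition~\eqref{eq:b} then allows $F=3953$, where~\cite{KSF} reports $410$.

\begin{table}[!t]
\centering
\caption{Rank bounds for regular designs of triples ($I=10$).}
\label{tab:bounds}
\begin{tabular}{lcccc}
&\multicolumn{4}{c}{Triples per variable ($\delta$)}\\
\hline
&$3$&$6$&$30$&$300$\\
\hline
Limit of stacking when $c=1$&$35$&$35$&$35$&$35$\\
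Sufficient, any $c$, by~\eqref{eq:a}&$39$&$105$&$635$&$6600$\\
Sufficient, $c=1$, by~\eqref{eq:b}&$73$&$154$&$802$&$8092$\\
Necessary, by Theorem~\ref{thm:conv}&$109$&$217$&$1081$&$10801$\\
\hline
\end{tabular}
\end{table}

\begin{Remark}\label{rem:sharp}\rm
A relative error of order $1/m$ is unavoidable in Corollary~\ref{cor:all}. We give two designs with $\rho\to1$ as $N\to\infty$ whose thresholds differ by at least $3m$.

The first consists of the triples $\{1,2,n\}$, $n\ge3$, and has $\rho=(N-2)/N$. It amounts to an unbalanced three-way tensor; see~\cite{BCO}. The polynomials $h\in\cP$ in the letters of variables $1$ and $2$ form a space of dimension $(m+1)^2$. If $F\ge m^2+2$, they therefore satisfy a nontrivial relation $\partial_wh(p_1)+\sum_f\alpha_fh(p_f)=0$, with $w$ supported on these $2m$ letters. For any other letter $u$, the same functional takes the value $\sum_f\alpha_f(p_f(u)-p_1(u))\partial_ug(p_f)$ on $g=x(u)h$. Subtracting these terms for all such $u$ gives a dependence among the columns of the Jacobian of $\Phi$. Hence $F^\star\le m^2+1$.

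The second consists of the triples $\{n,n+1,n+3\}$ modulo $N$ and all triples in $[N_0]$. Here $N_0$ is fixed and large enough for~\eqref{eq:b} to identify the first $N_0$ variables at rank $F=m^2+3m+1$. Let $u$ be a letter of a variable $n>N_0$. The triple $\{n-3,n-2,n\}$ and the pair $\{n-1,n\}$ supply $(m+1)^2+m=F$ faces made of $u$ and letters of earlier variables. By (G2), they give a nonsingular linear system for $p_1(u),\ldots,p_F(u)$. So this rank is identifiable, and for large $N$ it is the largest that Theorem~\ref{thm:conv} permits.
\end{Remark}

We now allow marginals of any dimensions and unequal alphabets. For $\cS\subseteq[N]$, let $M(\cS)=\sum_{n\in\cS}(I_n-1)$. Let $E_t(\cS)$ count the faces with at least $t$ letters that involve a variable of $\cS$, and put
\[
h_t=\min_{\emptyset\ne\cS\subseteq[N]}\frac{E_t(\cS)}{M(\cS)}.
\]
Let $\kappa_t$ be the largest number of faces of size $t$ that contain a given face of size $t-1$.

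\begin{Theorem}\label{thm:gen}
Let $\cT$ be any design, and let $t\ge2$ be at most the size of its largest member. Rank $F$ is a.s. identifiable from $\cT$ if
\[
F\le\frac{M}{M+2}\,h_t-\kappa_t+1.
\]
If $F>h_2+1$, then almost surely a continuum of parameters has the given marginals.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:gen}.
\end{IEEEproof}

For example, suppose that the alphabets are equal, each variable lies in $\delta$ marginals of dimension $d\ge3$, and no two marginals share a pair. Then $h_2=\delta(I^d-1-dm)/(dm)$ and $\kappa_2=\delta(d-1)m$. Thus $F^\star/h_2\to1$ as either $I$ or $d$ grows.

\section{Conclusions}

The rank that a collection of triples can identify is governed by its density. For large alphabets the threshold is $\rho(I-1)^2$ to first order, and for every alphabet it is proportional to the smallest number of triples in which a variable occurs. Spreading a given number of triples evenly is therefore nearly optimal, whatever their arrangement.

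Our results concern exact marginals and generic parameters. They give no efficient algorithm or noise bound at these ranks. For a fixed small alphabet they also leave a constant-factor gap, and Remark~\ref{rem:sharp} shows that closing it requires more information about the design than its density.

\appendices
\section{Identifiability Results}

\subsection{Consequences of Non-uniqueness}

Let $L_0=L\cup\{0\}$, where the index $0$ stands for the weight of a state, and set $\partial_0g=g$. Gradients $\nabla$ are taken over $L$ only. For $V\subseteq L_0$, a point $p$ and a tuple $Q$, define
\begin{align*}
U_V(Q)&=\{g\in\cP:\ \partial_ug(q)=0\ \ \forall u\in V,\ q\in Q\},\\
K_V(p;Q)&=\{w\in\C^{V\cap L}:\ \nabla\partial_wg(p)=0\ \ \forall g\in U_V(p,Q)\}.
\end{align*}
The space $K_V(p;Q)$ does not depend on the order of $Q$, and it can only grow when points are added to $Q$. Let $S(V)$ be its support when $(p,Q)$ is a generic $F$-tuple. Call a set of letters \emph{full} if it consists of all letters of some set of variables. If $V\cap L$ is full, then so is $S(V)$, by (G1) and the symmetry among the letters of a variable.

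\begin{Lemma}\label{lem:cases}
If rank $F$ is not a.s. identifiable, there is a set $V\subseteq L_0$ such that one of the following holds for $S=S(V)$.
\begin{itemize}
\item[(A)] $V=S$ is nonempty and full, and for each $u\in S$ fewer than $F$ faces meet $S$ exactly in $\{u\}$.
\item[(B)] $V=L_0$, and fewer than $F$ faces with at least two letters are disjoint from $S$.
\end{itemize}
\end{Lemma}

\begin{IEEEproof}
\emph{Step 1: a second decomposition that varies holomorphically.} We claim that there is a biholomorphism $\psi$ between connected open subsets of $\C^{F(M+1)}$ such that $\Phi\circ\psi=\Phi$ and $\psi$ is not a permutation of the states.

If the Jacobian of $\Phi$ is nowhere injective, use the constant rank theorem at a general point and take a small translation along the fibers. Otherwise, let $Z$ be the Zariski closure of the image of $\Phi$. Remove from $Z$ its singular locus and the closure of the image of the points with noninjective Jacobian. Both have dimension less than $\dim Z=F(M+1)$. At every point above the remaining set $Z^\circ$, the map $\Phi$ is a local biholomorphism onto $Z^\circ$. The parameters not above $Z^\circ$ form a proper algebraic set that is invariant under scaling of $\bm\lambda$, so they have probability zero. By hypothesis, some fiber above $Z^\circ$ then contains two parameters that are not permutations of each other. Composing $\Phi$ near one with its local inverse near the other gives $\psi$.

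Write $\psi(\bm\lambda,P)=(\bm\lambda',P')$ with $P=(p_1,\ldots,p_F)$. Shrink the domain so that no $\lambda_f$ or $\lambda_f'$ vanishes. The parameters for which $P$ and $P'$ are each generic are dense, since their complement is a countable union of proper analytic subsets.

\emph{Step 2: varying the weights.} Suppose either that $V=L_0$, or that $V\subseteq L$ and $\psi$ fixes all weights and all coordinates $p_f(v)$ with $v\notin V$. For $g\in\cP$ put $\Phi_g=\sum_f\lambda_fg(p_f)$, so that $\Phi_g\circ\psi=\Phi_g$. We have $g\in U_V(P)$ exactly when all partial derivatives of $\Phi_g$ in the coordinates indexed by $V$ vanish. Since $\psi$ is a local biholomorphism of each slice on which the other coordinates are constant, $U_V(P)=U_V(P')$.

For $g$ in this space, $\nabla g(p_f')=\nabla g(p_f)$. Indeed, the components in $V$ vanish on both sides, and for $v\notin V$ the equality follows by differentiating $\Phi_g\circ\psi=\Phi_g$ with respect to $p_f(v)$. The space $U_V(P)$ does not depend on $\bm\lambda$, so we may fix $g$ and differentiate this equality with respect to $\lambda_i$. This gives
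\[
\partial p_f'/\partial\lambda_i\in K_V(p_f';P'\setminus p_f').
\]
These vectors are thus supported on $S(V)$ when $P'$ is generic, and everywhere by continuity. Differentiating $\Phi\circ\psi=\Phi$ with respect to $\lambda_i$ now yields
\begin{equation}\label{eq:span}
p_i^e=\sum_f\frac{\partial\lambda_f'}{\partial\lambda_i}\,(p_f')^e
\quad\text{for all faces $e$ disjoint from $S(V)$.}
\end{equation}

\emph{Step 3: if (B) fails, the weights agree.} Take $V=L_0$ and $O=L\setminus S(L_0)$. The projective variety parametrized by the monomials $x^e$, for the faces $e\subseteq O$, has dimension $|O|$ and lies in no hyperplane. Its codimension is the number of such faces with at least two letters, which is at least $F$ if (B) fails. By~\eqref{eq:span} and Lemma~\ref{lem:tri}, the restrictions of $P$ and $P'$ to $O$ agree up to a permutation whenever both tuples are generic. There are finitely many permutations and the domain is connected, so one permutation works identically. Relabel $\psi$ to make it the identity. The vectors $(p_f^e)_{e\subseteq O}$ are independent for generic $P$ by (G2), and hence $\bm\lambda'=\bm\lambda$ identically.

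\emph{Step 4: if the weights agree, (A) holds.} Let $V$ consist of all letters of those variables for which $\psi$ changes some coordinate. It is full, and it is nonempty because $\psi$ is not the identity. Step 2 applies to $V$. Since $\bm\lambda'=\bm\lambda$, equation~\eqref{eq:span} for single letters shows that $\psi$ fixes every coordinate outside the full set $S(V)$. Therefore $S(V)=V$.

Finally, if a face meets $V$ exactly in $\{u\}$, write it as $e\cup\{u\}$ with $e\cap V=\emptyset$. Then
\[
\sum_f\lambda_f\big(p_f(u)-p_f'(u)\big)p_f^e=0.
\]
If there were $F$ such faces, (G2) would show that $\psi$ fixes every $p_f(u)$. The same would hold for the other letters of that variable, contrary to the choice of $V$.
\end{IEEEproof}

\subsection{A Counting Inequality}

In this subsection, $V$ and $S$ are as in Lemma~\ref{lem:cases}, $k\ge1$ is an integer, and
\[
\ell=F+k-2.
\]

\begin{Lemma}\label{lem:growth}
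Let $(p,Q)$ be generic with $|Q|=\ell$. For every nonempty $A\subseteq S$ with $|A|\le k$, the space $K_V(p;Q)\cap\C^S$ projects onto $\C^A$.
\end{Lemma}

\begin{IEEEproof}
For $Q$ of any length $s\ge F-1$ with $(p,Q)$ generic, let $W(Q)\subseteq\C^A$ be this projection and $d_s$ its dimension. The support of $W(Q)$ is all of $A$, so $1\le d_{F-1}\le d_F\le\cdots$. It suffices to prove that $d_s=d_{s+1}$ implies $d_s=|A|$.

Suppose that $d_s=d_{s+1}$. Adding a new generic point to $Q$ then leaves $W(Q)$ unchanged, and so does deleting any one point afterwards. Thus we may replace the points of $Q$ one at a time. Given $s$-tuples $Q$ and $Q'$ with $(p,Q)$ and $(p,Q')$ generic, we can pass in this way from either of them to an $s$-tuple that is algebraically independent of $p$, $Q$ and $Q'$. Hence $W(Q)=W(Q')$.

Fix $u\in A$, and let $\theta$ replace $x(u)$ by $2x(u)-p(u)$, keeping the other coordinates. This map fixes $p$, the tuple $(p,\theta Q)$ is generic, and $g\mapsto g\circ\theta$ maps $U_V(p,\theta Q)$ onto $U_V(p,Q)$. By the chain rule, $W(\theta Q)$ is obtained from $W(Q)$ by doubling coordinate $u$. The two spaces are equal, and some vector in $W(Q)$ has a nonzero $u$th coordinate. Subtracting that vector from its doubled version shows that $W(Q)$ contains the $u$th unit vector. So $W(Q)=\C^A$.
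\end{IEEEproof}

\begin{Lemma}\label{lem:cone}
Let $(p,Q)$ be generic and $0\ne g\in U_V(Q)$. Suppose that the lowest nonzero homogeneous part $G_d(z)$ of $g(p+z)$ has degree $d\ge2$. Then $\partial_wG_d=0$ for all $w\in K_V(p;Q)$.
\end{Lemma}

\begin{IEEEproof}
For each $v\in L$, the functional $h\mapsto\partial_v\partial_wh(p)$ on $U_V(Q)$ vanishes on the common kernel of the functionals $h\mapsto\partial_uh(p)$, $u\in V$. Hence there are numbers $\beta_{vu}$ such that, at $x=p$,
\begin{equation}\label{eq:pde}
\sum_{u\in V\cap L}w(u)\,\partial_v\partial_uh(x)=\sum_{u\in V}\beta_{vu}\,\partial_uh(x)
\end{equation}
for all $v\in L$ and $h\in U_V(Q)$. This is a homogeneous linear system in $(w,\beta)$, and $U_V(Q)$ has a basis with coefficients in $\mathbb{Q}(Q)$. By (G3), $w$ and $\beta$ extend to holomorphic functions of $x$ that satisfy~\eqref{eq:pde} near $p$.

Take $h=g$ and expand at $p$. The right side vanishes to order at least $d-1$. The part of degree $d-2$ on the left is $\partial_v\partial_wG_d$, which is therefore zero for every $v$. As $\partial_wG_d$ is homogeneous of positive degree, it is zero.
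\end{IEEEproof}

Call a family $B'$ of faces of equal size \emph{$k$-thin} if there are $e\in B'$ and $u\in e\cap S$ such that
\[
A=\{v\in S:\ (e\setminus\{u\})\cup\{v\}\in B'\}
\]
has at most $k$ elements.

\begin{Prop}\label{prop:count}
Let $B$ be a family of faces, each of which meets $V$ and has at least two letters. Suppose that every nonempty subfamily $B'\subseteq B$ of faces of equal size satisfies one of these conditions:
\begin{itemize}
\item[(i)] $B'$ is $k$-thin;
\item[(ii)] $B'$ consists of triangles with at most one letter in $S$, and $B$ has no face with more than three letters.
\end{itemize}
Then $|B|\le\ell|V|$. If all faces of $B$ have the same size, then $|B|\le\ell|V\cap L|$.
\end{Prop}

\begin{IEEEproof}
Let $(p,Q)$ be generic with $|Q|=\ell$. For $G$ in the span of the monomials $z^e$, $e\in B$, the polynomial $g(x)=G(x-p)$ belongs to $\cP$. Membership in $U_V(Q)$ imposes at most $\ell|V|$ linear conditions on $G$. If $G$ is homogeneous, then $\ell|V\cap L|$ conditions suffice: in case (A) the two numbers agree, and in case (B) Euler's identity gives $g(q)=0$ whenever $\nabla g(q)=0$. It is therefore enough to show that $g\in U_V(Q)$ forces $G=0$.

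Suppose that $G\ne0$. Let $G_d$ be its lowest nonzero homogeneous part, and let $B'$ consist of the faces with nonzero coefficient in $G_d$.

Assume (i), with $e$, $u$ and $A$ as above. By Lemma~\ref{lem:growth}, some $w\in K_V(p;Q)\cap\C^S$ equals $1$ at $u$ and $0$ on the rest of $A$. The coefficient of $z^{e\setminus\{u\}}$ in $\partial_wG_d$ then equals the coefficient of $z^e$ in $G_d$. It is nonzero, contradicting Lemma~\ref{lem:cone}.

Assume (ii). Then $G=G_3=H_0+\sum_{u\in S}z(u)H_u$, where $H_0$ and the $H_u$ involve no letter of $S$. In both cases of Lemma~\ref{lem:cases}, each $H_u$ has at most $F-1\le\ell$ monomials. Moreover, $H_u(q-p)=\partial_ug(q)=0$ for $q\in Q$, and the points $q-p$ form a generic tuple. So $H_u=0$ by (G2). In case (A), $H_0=0$ because every face of $B$ meets $V=S$. In case (B), $H_0$ has at most $F-1$ monomials and $H_0(q-p)=g(q)=0$, so again $H_0=0$. This contradicts $G\ne0$.
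\end{IEEEproof}

\subsection{Selecting Pairs and Triples}

When the codegree is large, the family of all triangles may violate the hypothesis of Proposition~\ref{prop:count}. We then discard some triples and make up for them with pairs.

Let $\cT$ be a design of triples and $\cS\subseteq\cV\subseteq[N]$. A \emph{cell} is either a triple of $\cT$ that meets $\cV$, with weight $m$, or a pair in $\cS$ that lies in a triple of $\cT$, with weight $1$.

\begin{Lemma}\label{lem:select}
Let $j\ge2$ be an integer with $\rho m\le(j-1)(m+2)/2$. There are an ordering of $\cS$ and a set $\cC$ of cells, of total weight at least $\rho m|\cV|$, such that the following graphs on $\cS$ are $j$-degenerate:
\begin{itemize}
\item[(a)] the graph of the pairs in $\cC$;
\item[(b)] for each $a\notin\cS$, the graph of the pairs $\{v,b\}$ with $\{a,v,b\}\in\cC$;
\item[(c)] for each $v\in\cS$, the graph of the pairs $\{a,b\}$ with $\{a,v,b\}\in\cC$ and $a,b$ preceding $v$.
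\end{itemize}
\end{Lemma}

\begin{IEEEproof}
Given $\cR\subseteq\cV$, call a cell \emph{available} if all its variables from $\cV$ lie in $\cR$. Let $v\in\cR\cap\cS$. For $a\notin\cS$, let $n_a(v)$ count the available triples $\{a,v,b\}$ with $b\in\cS$. Let $\Gamma_v$ be the graph of the pairs $\{a,b\}\subseteq\cS$ for which $\{a,v,b\}$ is available. A \emph{selection} at $v$ is a set of available cells containing $v$ such that:
\begin{itemize}
\item it has at most $j$ pairs;
\item for each $a\notin\cS$, it has at most $j$ of the triples counted by $n_a(v)$;
\item its triples inside $\cS$ give a $j$-degenerate subgraph of $\Gamma_v$.
\end{itemize}
Triples that meet $\cS$ only in $v$ are unrestricted.

Call $v\in\cR\cap\cS$ \emph{light} if some selection at $v$ weighs at least as much as all available triples containing $v$. Call $a\in\cR\setminus\cS$ light if the pairs in $\cS$ that form an available triple with $a$ make up a $j$-degenerate graph. Its selection then consists of all available triples containing $a$.

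\emph{Step 1: removing light variables.} Start with $\cR=\cV$. While there is a light variable, put its selection into $\cC$ and remove it from $\cR$. A triple that meets the removed set is available when its first variable is removed. So the weight collected is at least $m\,\tau(\cV\setminus\cR)\ge\rho m|\cV\setminus\cR|$.

\emph{Step 2: the remaining variables.} From now on, availability refers to the final set $\cR$, which has no light variable. Order $\cR\cap\cS$ uniformly at random. For each $v$ in this set, add to $\cC$ a heaviest selection among those made of cells in which $v$ is the last variable from $\cS$. No cell is selected twice.

Let $\gamma_v$ be the number of $a\notin\cS$ with $n_a(v)>j$. A graph that is not $j$-degenerate has a subgraph of minimum degree at least $j+1$, and hence with at least $j+2$ vertices and $\binom{j+2}{2}$ edges. Thus every $a\in\cR\setminus\cS$ has $n_a(v)>j$ for at least $j+2$ variables $v$, and
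\[
|\cR|\le\sum_{v\in\cR\cap\cS}\frac{j+2+\gamma_v}{j+2}.
\]
To collect weight $\rho m|\cR|$ for some ordering, it suffices to show that the expected weight $\omega_v$ selected at $v$ satisfies
\begin{equation}\label{eq:goal}
\omega_v\ge\frac{(j-1)(m+2)}{2}\cdot\frac{j+2+\gamma_v}{j+2}.
\end{equation}
If $\gamma_v\le1$, it is enough that $\omega_v\ge j(m+2)/2$, because $(j-1)(j+3)\le j(j+2)$.

Among $n\ge j$ given variables other than $v$, the number that precede $v$ is uniform on $\{0,\ldots,n\}$. The expectation of its minimum with $j$ is
\[
\varphi(n)=j-\frac{j(j+1)}{2(n+1)},
\]
which increases with $n$. We distinguish three cases.

\emph{Case 1: $\gamma_v\ge2$.} There are at least $j+1$ available pairs containing $v$. Using them and the triples through the $\gamma_v$ outside variables, we get
\[
\omega_v\ge(1+\gamma_vm)\,\varphi(j+1)=(1+\gamma_vm)\frac{j(j+3)}{2(j+2)}.
\]
So~\eqref{eq:goal} follows from
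\[
(1+\gamma m)\,j(j+3)\ge(m+2)(j-1)(j+2+\gamma).
\]
This holds at $\gamma=2$, since $1+2m\ge m+2$ and $j(j+3)\ge(j-1)(j+4)$. It persists for larger $\gamma$, since $mj(j+3)\ge(m+2)(j-1)$.

\emph{Case 2: $\gamma_v\le1$ and $\Gamma_v$ is not $j$-degenerate.} There are at least $j+2$ available pairs containing $v$. Fix $\binom{j+2}{2}-1=j(j+3)/2$ edges of $\Gamma_v$. They form a $j$-degenerate graph, and each has both ends before $v$ with probability $1/3$. Hence
\begin{align*}
\omega_v&\ge\varphi(j+2)+\frac{mj(j+3)}{6}\\
&=\frac{j(m+2)}{2}+\frac{mj^2}{6}-\frac{j(j+1)}{2(j+3)}\ge\frac{j(m+2)}{2},
\end{align*}
where we used $mj(j+3)\ge3(j+1)$ for $j\ge2$.

\emph{Case 3: $\gamma_v\le1$ and $\Gamma_v$ is $j$-degenerate.} If $\gamma_v=0$, all available triples through $v$ would form a selection and $v$ would be light. So there is exactly one $a$ with $n=n_a(v)>j$. We obtain a selection from the available triples through $v$ by discarding $n-j$ of those counted by $n_a(v)$ and adding $j$ pairs. Since $v$ is not light, $m(n-j)\ge j+1$. Equivalently, $m(n+1)\ge(m+1)(j+1)$, and therefore
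\[
\omega_v\ge(m+1)\varphi(n)\ge(m+1)j-\frac{mj}{2}=\frac{j(m+2)}{2}.
\]
This proves~\eqref{eq:goal}. Fix an ordering of $\cR\cap\cS$ for which the total weight is at least $\rho m|\cV|$.

\emph{Step 3: degeneracy.} Extend this ordering by appending the removed variables of $\cS$ in reverse order of removal. A cell selected at $v\in\cS$ then has $v$ as its last variable from $\cS$. This gives (a) and (c). It also gives (b) when $a$ was never removed. If $a$ was removed, its own selection is a $j$-degenerate graph on an initial segment of $\cS$, and the variables of that segment select no triple containing $a$. Each later variable adds at most $j$ edges to earlier ones. So (b) holds in this case too.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

Put $D=\rho m^2$, and suppose that rank $F$ is not a.s. identifiable. Take $V$ and $S$ from Lemma~\ref{lem:cases}. Let $\cS\subseteq\cV$ be the sets of variables whose letters make up $S$ and $V\cap L$. Then $\cV\ne\emptyset$ and $|V\cap L|=m|\cV|$.

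\emph{Condition~\eqref{eq:b}.} Let $k=cm$, and let $B$ consist of all triangles that meet $V$. Two letters lie in at most $k$ triangles. So a subfamily is $k$-thin if one of its faces meets $S$, and it satisfies (ii) otherwise. Proposition~\ref{prop:count} gives
\[
Dm|\cV|\le m^3\tau(\cV)=|B|\le(F+cm-2)\,m|\cV|,
\]
which contradicts~\eqref{eq:b}.

\emph{Condition~\eqref{eq:a}.} Let $j=\lceil2\rho m/(m+2)\rceil+1$ and $k=jm$. Then $k<2D/(m+2)+2m$, so~\eqref{eq:a} gives $F+k<D-m$. If $c\le j$, then~\eqref{eq:b} holds and we are done. We may thus assume $N>c>j$.

Take $\cC$ from Lemma~\ref{lem:select}, and let $B$ consist of the faces whose set of variables is a cell of $\cC$. A cell contributes $m^2$ times its weight in faces, so $|B|\ge Dm|\cV|$.

We check the hypothesis of Proposition~\ref{prop:count}. Let $B'\subseteq B$ be a nonempty family of faces of equal size. If none of them has two letters in $S$, then (ii) holds. Otherwise, choose a face with at least two letters in $S$, and let $B''$ consist of the faces of $B'$ with the same letters outside $S$. Exchanging letters within $S$ does not change the letters outside $S$, so it suffices to show that $B''$ is $k$-thin. Form a graph from the cells underlying $B''$, as follows.
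\begin{itemize}
\item If they are pairs, take these pairs.
\item If they are triples through a variable $a\notin\cS$, delete $a$ from each.
\item If they are triples inside $\cS$, let $v$ be the last variable that occurs in any of them. Keep those containing $v$, and delete $v$ from each.
\end{itemize}
By Lemma~\ref{lem:select}, this graph has an edge $\{b,b'\}$ in which $b$ has degree at most $j$. Take a face $e\in B''$ that gives this edge, and let $u$ be its letter of $b'$. Any letter that can replace $u$ within $B''$ belongs to a neighbor of $b$. There are at most $jm=k$ such letters, as required.

Consequently $Dm|\cV|\le\ell|V|$, where $\ell=F+k-2<D-m-2$. In case (A) we have $|V|=m|\cV|$, a contradiction. In case (B) the inequality reads
\[
DM\le\ell(M+1)<(D-m-2)M+D,
\]
so $(m+2)M<D$. But $D\le(j-1)m(m+2)/2<(m+2)M$, because $M=Nm>jm$. This contradiction completes the proof.

\subsection{Proof of Theorem~\ref{thm:gen}}\label{ap:gen}

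Put $k=\kappa_t$. The sufficient condition gives $\ell=F+k-2<h_tM/(M+2)$. Suppose that rank $F$ is not a.s. identifiable, and take $V$ and $S$ from Lemma~\ref{lem:cases}. Let $\cS$ be the set of variables of $S$, and let $B$ consist of the faces with at least $t$ letters that meet $S$.

A letter that extends a face also extends each of its subsets. So any face with at least $t-1$ letters has at most $k$ extensions by one letter, and every nonempty subfamily of $B$ of equal size is $k$-thin. By Proposition~\ref{prop:count}, $E_t(\cS)\le\ell|V|$. In case (A) this gives $h_t\le\ell$. In case (B) it gives
\[
h_tM\le E_t([N])\le\ell(M+1)+F-1\le\ell(M+2).
\]
Both contradict the bound on $\ell$.

For the converse, let $\cS$ attain $h_2$. The $FM(\cS)$ parameters of the variables in $\cS$ affect only $E_2(\cS)+M(\cS)=(h_2+1)M(\cS)$ coordinates of $\Phi$. If $F>h_2+1$, the Jacobian of $\Phi$ thus has a kernel everywhere. Its minors are homogeneous in $\bm\lambda$, so it has its maximal rank at almost every parameter of the model. Almost surely, all probabilities are also positive. By the constant rank theorem, the real fiber through such a parameter is locally a manifold of positive dimension, with the kernel as its tangent space. Nearby points of this fiber are valid parameters, since positivity is an open condition and $\Phi$ records $\sum_f\lambda_f$.

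\subsection{Proof of Theorem~\ref{thm:conv}}\label{ap:conv}

A triple carries $m^3+3m^2$ faces with at least two letters. Hence $h_2\le\rho(m^2+3m)$, and the first claim follows from Theorem~\ref{thm:gen}.

Now let $N\ge8$. Let $r\le F$ be the least number of states for which the Jacobian of $\Phi$ is nowhere injective. Then $(r-1)(M+1)\le|\Delta|$. We show that rank $r$ is a.s. identifiable from the full joint PMF, that is, from the design $\{[N]\}$.

For that design, symmetry gives $E_2(\cS)\ge|\cS|E_2([N])/N$. So $h_2=(I^N-M-1)/M$ and $\kappa_2\le M-1$. By Theorem~\ref{thm:gen}, it suffices that
\begin{equation}\label{eq:full}
\frac{M+2}{M+1}\,|\Delta|+(M+1)^2\le I^N.
\end{equation}
We have $|\Delta|\le\sum_{i\le3}\binom Nim^i$. After division by $I^N$, this sum is the probability of at most three successes in $N\ge8$ trials with success probability $m/I\ge1/2$. It is therefore at most $93/256$. Since $(M+2)/(M+1)\le10/9$, the first term of~\eqref{eq:full} is below $I^N/2$. For the second term, $I\ge2\sqrt m$ gives
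\[
(M+1)^2\le(N+1)^2m^2\le2^{N-1}m^2\le I^N/2.
\]
This proves~\eqref{eq:full}. By the constant rank argument of Appendix~\ref{ap:gen}, the map from $r$ states to the full joint PMF then has an injective Jacobian almost everywhere.

At almost every parameter with $F$ states, take a nonzero real kernel vector of the Jacobian of $\Phi$ that involves only the first $r$ states. It is tangent to a curve of valid parameters with constant marginals on $\cT$. The derivative of the full joint PMF along this curve is nonzero, so the curve yields a continuum of distinct joint PMFs.

\end{document}
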